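# An Approximation Scheme for the Parallel Replacement Problem under Economies of Scale with Monotone Costs and Non-Decreasing Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parallel replacement problem under economies of scale, a fleet must meet a demand in every period, and each period with a purchase incurs a fixed charge. We give a polynomial-time approximation scheme for the problem with non-decreasing demand, an initial inventory no larger than demand, and storage from which any asset may return to service. Total cost includes the resale value of the initial inventory. Costs may vary over time, subject to three monotonicity conditions: owning an asset longer never earns money, buying it earlier is never cheaper, and storing it saves at least as much as storing a newer one. The scheme extends to demand that falls by at most a constant factor and never below the initial inventory. If the saving from storage does not depend on age, either the bound on falls in demand can be dropped or, for non-decreasing demand, the second cost condition. Unless P = NP, there is no fully polynomial scheme, and in the general model no constant factor is attainable without the second or the third condition.

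**Keywords:** Parallel Replacement, Economies of Scale, Capacity Expansion, Approximation Scheme, Dynamic Programming.

## 1 Introduction

The owner of a fleet must decide when to buy, operate, store and sell each asset. If every order carries a fixed charge, these decisions cannot be made one asset at a time, since replacing an asset too early or too late may pay for itself by saving an order. This is the parallel replacement problem under economies of scale (PRES).

Jones et al. [13] introduced PRES under constant demand and proved the no-splitting rule, by which assets of equal age are kept or replaced together. Chen [7] reduced a restricted case to a shortest path problem and applied Benders' decomposition to the general case. McClurg and Chand [15] gave a forward algorithm. Rajagopalan [16] and Chand et al. [6] added capacity expansion, and Hartman [10] added demand and budget constraints. Hartman and Luo [11] derived cutting planes from the no-splitting rule for constant and non-decreasing demand. Their approach was extended to several challengers by Büyüktahtakın et al. [4] and to technological change by Büyüktahtakın and Hartman [3]. Both [11] and [4] report that PRES is NP-hard. We know of no earlier polynomial-time algorithm with a performance guarantee for the model with time-varying costs and storage.

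This paper asks how close to optimal one can come in polynomial time. A dynamic program that records the age distribution of the fleet has exponentially many states. It does not help to bound the number of clusters, because every near-optimal plan may need many of them (Example 1). Our dynamic program keeps a bounded number of records for the newest assets and leaves the rest on a stack. When demand grows and stored assets return to service, it merges their records. Most of the work lies in showing that the sale dates of an optimal plan can be changed, at little cost, so that merging loses almost nothing.

Several tools are borrowed. Lemma 2 is an instance of quasi-uniform sampling, due to Varadarajan [17] and extended to multi-cover problems by Bansal and Pruhs [1]. Lemma 3 uses the shifting technique of Hochbaum and Maass [12]. Classifying intervals by their bottleneck, as in Lemma 4, is standard for unsplittable flow [2]. Lemma 5 adapts linear grouping [9]. Chakrabarty et al. [5] solve a related covering problem, with priorities and unit demands, by dynamic programming.

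This paper makes three contributions, all for an initial inventory that never exceeds demand. First, it gives an approximation scheme for PRES with storage under the three cost conditions of the abstract, when demand is non-decreasing or falls by a bounded factor. Second, it weakens these hypotheses when the saving from storage is independent of age. In particular, the constant demand formulation of [11] needs only the first cost condition. Third, it shows that the guarantee cannot be made fully polynomial, and that neither of the other two conditions can be removed in general, unless P = NP.

## 2 PRES with Storage

Period $j=0,\dots,T-1$ runs from date $j$ to date $j+1$ and has demand $d_j$. An asset must be sold by age $N$, and all assets are sold by date $T$. At date 0 there are $n_i$ assets of age $i$, for $1\le i<N$, and $n=\sum_i n_i$. Numbers of assets are written in binary. The variables are:

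- $X_{ij}$, $Y_{ij}$ = the numbers of assets of age $i$ operated and stored in period $j$;
- $S_{ij}$ = the number of assets of age $i$ sold at date $j$;
- $Z_j$ = 1 if an order is placed at date $j$, and 0 otherwise.

The discounted data are the price $p_j$, the fixed charge $k_j$, the operating cost $c_{ij}$, the storage cost $c'_{ij}$ and the salvage value $r_{ij}$. The problem is

$$\min\ \sum_j \big(p_j(X_{0j}+Y_{0j})+k_jZ_j\big)+\sum_{i,j}\big(c_{ij}X_{ij}+c'_{ij}Y_{ij}-r_{ij}S_{ij}\big)+\sum_i r_{i0}n_i \tag{1}$$

subject to:

$$\sum_i X_{ij}\ge d_j\qquad (0\le j<T), \tag{2}$$

$$X_{i0}+Y_{i0}+S_{i0}=n_i\qquad (1\le i<N), \tag{3}$$

$$X_{i-1,j-1}+Y_{i-1,j-1}=X_{ij}+Y_{ij}+S_{ij}\qquad (1\le i\le N,\ 1\le j\le T), \tag{4}$$

$$X_{0j}+Y_{0j}>0\ \Rightarrow\ Z_j=1. \tag{5}$$

All variables are non-negative integers, $S_{0j}=S_{N0}=0$, and $X_{ij}=Y_{ij}=0$ if $i=N$ or $j=T$.

This is the non-decreasing demand formulation of [11] with three changes.

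1. Purchases that go directly into storage pay the price $p_j$.
2. The last term of (1), a constant, charges the initial inventory at its resale value. Without it the optimum can be zero or negative, and a ratio has no meaning.
3. Order sizes are not capped, and sales at a date are not limited to the purchases at that date. The latter limit, constraint (14) of [11], forbids buying a replacement ahead of time. We return to it after Lemma 1.

The *vintage* of an asset is its purchase date, taken to be $-i$ for an initial asset of age $i$. An asset is *new* if its vintage is non-negative. Define

$$w(s,t)=p_s+\sum_{j=s}^{t-1}c'_{j-s,j}-r_{t-s,t},\qquad h(s,j)=c'_{j-s,j}+r_{j-s,j}-r_{j-s+1,j+1},\qquad u(s,j)=c_{j-s,j}-c'_{j-s,j}.$$

Here $w(s,t)$ is the *ownership cost* of a new asset bought at $s$ and sold at $t$, where $s<t\le\min\{T,s+N\}$. The *holding cost* of an initial asset in period $j$ is $h(s,j)$, taken to be infinite if $j-s\ge N$. The *premium* $u(s,j)$ is the extra cost of operating an asset instead of storing it. The objective (1) is the sum of the fixed charges, ownership costs, holding costs and premiums. We use the following conditions wherever their terms are defined.

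- **(A1)** $k_j\ge0$, $h(s,j)\ge0$ and $0\le w(s,t)\le w(s,t+1)$.
- **(A2)** $w(s+1,t)\le w(s,t)$.
- **(A3)** $0\le u(s+1,j)\le u(s,j)$.

Conditions (A1) and (A2) hold, for example, for non-negative stationary data with discounting, if salvage values do not rise with age or exceed the price. Condition (A3) holds if operating costs rise with age and storage costs a smaller amount that does not depend on age.

Let $G(a,j)$ be the number of assets of vintage at least $a$ on hand in period $j$. A plan is feasible if $G(-N,j)\ge d_j$ for all $j$. Under (A3) it operates the newest $d_j$ assets, so its premiums in period $j$ total

$$u(j,j)\,d_j+\sum_{a=j-N+2}^{j}\big(u(a-1,j)-u(a,j)\big)\big(d_j-G(a,j)\big)^+. \tag{6}$$

**Theorem 1** *Suppose that (A1) and (A3) hold, that $n\le d_j$ for all $j$, and that one of the following holds.*

*(a) Condition (A2) holds, and $d_j\ge d_i/\rho$ whenever $i\le j$, for some $\rho\ge1$.*

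*(b) Condition (A2) holds, and $u(s,j)$ does not depend on $s$.*

*(c) Demand is non-decreasing, and $u(s,j)$ does not depend on $s$.*

*Put $\rho=1$ in cases (b) and (c). For every $0<\varepsilon\le1$, a plan of cost at most $1+\varepsilon$ times the optimum can be found deterministically in time $|I|^{\mathrm{poly}(\rho/\varepsilon)}$, where $|I|$ is the input length.*

Non-decreasing demand is case (a) with $\rho=1$. The proof occupies Sections 4 to 7.

**Lemma 1** *Assume (A1). Suppose that a collection of assets has at least $f_j$ on hand in period $j$, where $f_j\ge 0$ is non-decreasing. By selling assets earlier, the number on hand can be made non-decreasing, still at least $f_j$, and equal to $f_{T-1}$ in the last period. Ownership and holding costs do not rise.*

**Proof.** Sell the surplus of the last period one date earlier. Then take $j=T-1,\dots,1$ in turn. If period $j-1$ has $x$ more assets than period $j$, at least $x$ assets are sold at date $j$. Move $x$ of these sales to date $j-1$. A new asset whose sale date reaches its purchase date is not bought. □

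In case (c), apply Lemma 1 to the whole fleet with $f_j=d_j$. The result satisfies the constraints omitted from [11], at no greater cost, so case (c) also holds with those constraints. If moreover $d_j=n$ and $c'=c$, exactly $n$ assets are on hand in each period. This is the constant demand formulation of [11], which therefore has an approximation scheme under (A1) alone.

**Example 1:** Let $n=0$, $N=T$, $p_j=1$ and $k_j=c'_{ij}=r_{ij}=0$. Demand is 1 until the last period, when it is $T$. The premium is 2 for an asset of positive age before the last period, and 0 otherwise. Conditions (A1)–(A3) hold. The optimum, of cost $T$, buys one asset per period, operates it once, and stores it for the last period.

A plan that buys $x$ assets and skips $y$ of the first $T-1$ dates costs at least $x+2y$. It operates at least $T-1-y-(x-T)$ vintages in the last period. Every plan within $1+\varepsilon$ of optimal therefore operates at least $(1-\varepsilon)T-1$ clusters at once. □

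## 3 Difficulty of PRES

We first show that the form of the guarantee, and the conditions (A2) and (A3), cannot be improved upon in general.

**Theorem 2** *Let demand be constant and equal to $n$, and assume (A1).*

*(i) Under (A2) and (A3), PRES is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.*

*(ii) If (A2) is dropped, or (A3) is weakened to $u\ge0$, PRES has no constant-factor approximation unless P = NP.*

**Proof.** Take $N$ large and $p=r=0$. Each pair of a vintage and a period has its own $c$ and $c'$. We may therefore prescribe any $u$, and any $w$ and $h$ that satisfy (A1).

(i) Take a graph with vertices $1,\dots,v$ and $m$ edges. Let $T=v+1$, $k_0=v+1$, $k_j=1$ for $j\ge1$, $u=0$ and $w(s,t)=t-s$. Each edge $e$ is one initial asset, with an age of its own. Its holding cost in period $j$ is $1+\pi(e,j+1)-\pi(e,j)$, where $\pi(e,t)=0$ if $t=0$ or $t\in e$, and $\pi(e,t)=1$ otherwise.

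By Lemma 1 we may assume that exactly $m$ assets are always on hand, so that every sale before $T$ is at an order date. If edge $e$ is sold at $t_e$, the cost is $Tm+\sum_j k_jZ_j+\sum_e\pi(e,t_e)$. Its minimum is $Tm$ plus the size of a minimum vertex cover. All data are polynomially bounded integers.

(ii) Set cover has no constant-factor approximation unless P = NP [8]. Take sets $V_0,\dots,V_{v-1}$ covering $\{1,\dots,m\}$, with a minimum cover of size $x^*$. Let $\Gamma=v+2$, $T=v+m$ and $h=0$. Element $e$ corresponds to period $v+e-1$. Let $k_s=1$ for $s<v$ and $k_s=\Gamma$ otherwise. Unspecified costs are zero.

To violate only (A3), let $n=1$ and $w=0$. In the period of element $e$, the premium is 0 for the vintages $0\le s<v$ with $e\in V_s$, and $\Gamma$ for all other vintages. The optimum is $x^*$, and a plan of cost below $\Gamma$ orders a cover.

To violate only (A2), let $B=m\Gamma$. Choose initial ages $1,\dots,m$ so that exactly $B^{m-e}$ assets have age at least $e$. In the period of element $e$, the vintages $s\le -e$ have premium $\Gamma$. For $0\le s<v$ let

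$$w(s,v+e)=\begin{cases}B^{e-m}/m & \text{if } e\in V_s,\\ B^{e-m+1}/m & \text{otherwise.}\end{cases}$$

This is non-decreasing in $e$. Given a cover, buy $B^{m-e}$ assets for each $e$ from a set containing $e$, and sell them at date $v+e$. The optimum is therefore at most $x^*+1$. Conversely, a plan of cost below $\Gamma$ has $B^{m-e}$ new assets on hand in the period of $e$. If no ordered set contained $e$, these would cost at least $B/m=\Gamma$. So the plan orders a cover.

In both constructions, every plan yields a cover of size at most its cost: use all $v$ sets if the cost is at least $\Gamma$. □

## 4 A Dynamic Program for PRES

Let $L$ be the least power of two with $L\ge40\rho/\varepsilon$, and put

$$\delta=1/L,\qquad C=2^{18}L^2,\qquad M=32L^4C,\qquad K=M^4,\qquad \Lambda=16T\max_j d_j .$$

We may assume $\Lambda>0$. Let $P$ be the least integer with $2^{1-P}\le(MT)^{-2}$. An integer in $[0,2\Lambda^2]$ is *admissible* if it has at most $P$ significant binary digits. There are $O(M^2T^2\log\Lambda)$ admissible numbers. Rounding to one, up or down, changes a number by a fraction of at most $(MT)^{-2}$.

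**Windows.** Sales from the initial inventory are described by *windows*. A window consists of an interval $[\alpha,\beta)$ of periods, an admissible *carry* $\gamma$, and at most $300L^3$ *quotas*. A quota $(V,\tau,q)$ consists of an interval $V$ of initial vintages, a date $\tau\in[\alpha,\beta)$ and an admissible number $q$. It allows up to $q$ assets with vintage in $V$ to be absent from date $\tau$ on.

The *cost* of a window is the least holding cost of the entire initial inventory over $[\alpha,\beta)$, when assets are assigned to quotas and pay nothing while absent. This is a transportation problem. Only windows of finite cost are used.

A *chain* is a sequence of windows whose intervals partition the horizon, in which each carry is at least the previous carry plus the previous quotas. For $a<0$ and $j$ in a window, put

$$\bar R(a,j)=\gamma+\sum\{q:\ (V,\tau,q)\text{ is a quota of the window},\ \max V\ge a,\ \tau\le j\}.$$

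Let $n(a)$ be the number of initial assets of vintage at least $a$.

**Records.** A *record* $(s,t,q)$, with $q$ admissible, stands for at least $q$ new assets of vintage at least $s$ that are sold no earlier than $t$. A *state* consists of the current period $j$, the last order date $\sigma$ (if any), the current window, and a *register* of at most $K+1$ records. There is also a stack of records, which is not part of the state. The moves are as follows.

- *Order:* set $\sigma=j$, at cost $k_j$.
- *Buy:* add to the register a record $(\sigma,t,q)$ with $j<t\le\min\{T,\sigma+N\}$, at cost $q\,w(\sigma,t)$.
- *Push* a record from the register onto the stack, *pop* the top record into the register, or *discard* a record from the register. These moves are free.
- *Merge:* replace $(s,t,q)$ and $(s',t',q')$ in the register by $(\min\{s,s'\},\min\{t,t'\},q'')$, with $q''\le q+q'$. This move is free.
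- *Advance* to the next period, as described next.

Let $\bar Q(a,j)$ be the total size of the records $(s,t,q)$ in the register with $s\ge a$ and $t>j$. Put

$$\bar G(a,j)=\begin{cases}\bar Q(a,j)& \text{if } a\ge0,\\ \bar Q(0,j)+\big(n(a)-\bar R(a,j)\big)^+& \text{if } a<0.\end{cases}$$

An advance is allowed if $\bar G(-N,j)\ge d_j$. Its cost is (6) with $\bar G$ in place of $G$. At the start, and whenever a window ends before $T$, the next window of a chain is chosen and its cost is paid. A *run* goes from period 0 to date $T$, and begins and ends with an empty register and stack.

**Theorem 3** *Under (A1) and (A3), every run yields a feasible plan of no greater cost. A least-cost run and its plan can be computed in time $|I|^{\mathrm{poly}(L)}$.*

**Proof.** For each buy move, purchase $q$ assets at date $\sigma$ and sell them at date $t$. The moves preserve the meaning of the records, and different records stand for disjoint sets of assets.

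Sell each initial asset at the first date at which the optimal assignment of some window makes it absent. Since $h\ge0$, the holding cost in each window is at most the cost of that window. At most $\bar R(a,j)$ initial assets of vintage at least $a$ have been sold by date $j$. Hence $G\ge\bar G$. The plan is feasible, and by (6) its premiums are at most the cost of the advances.

There are $|I|^{\mathrm{poly}(L)}$ states. Let $F(x,y)$ be the least cost of going from state $x$ to state $y$, beginning and ending with an empty stack. It is the least value derivable from four rules:

1. $F(x,x)\le0$.
2. $F(x,y)$ is at most the cost of a move from $x$ to $y$ other than a push or a pop.
3. $F(x,z)\le F(x,y)+F(y,z)$.
4. $F(x,y)\le F(x',y')$ if a push leads from $x$ to $x'$, and a pop of the same record leads from $y'$ to $y$.

Each right side is a non-negative constant plus a sum of unknowns. Knuth's extension of Dijkstra's algorithm [14] solves such a system in polynomial time, deriving each value from values fixed earlier. With each value we store the orders, the windows and the number of assets bought for each pair $(s,t)$. These numbers have polynomially many digits, and they determine the plan. □

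## 5 Rounding an Optimal Plan

It remains to exhibit a cheap run. Fix an optimal plan in which every new asset is operated at least once, and call its purchase dates the *order dates*. Its collection $\mathcal P_0$ of new assets has at most $T\max_j d_j$ members.

We construct collections $\mathcal P_1,\dots,\mathcal P_4$ of new assets, all bought on order dates. For $\mathcal P_x$, let $W_x$ be the ownership cost and $Q_x(a,j)$ the number of assets of vintage at least $a$ on hand in period $j$. Write $Q_x(j)=Q_x(0,j)$. After each random step we fix an outcome whose cost is at most the mean.

### 5.1 Sampling

Given a list of assets, a *query* is the set of assets that lie in a given segment of the list and are sold after a given date. If the list is ordered by vintage, each $Q_x(a,j)$ is the size of a query.

**Lemma 2** *Let $g$ be a power of two. Every list has a random subset that contains each asset with probability at most $(1+\delta)/g$, and always contains at least $q/g-C$ members of each query of size $q$.*

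**Proof.** We describe one halving step, with a parameter $0<\xi\le1/4$ and $z=2/\xi^2$. Insert the assets into their places in the list in order of decreasing sale date. We maintain the invariant that any $q$ consecutive inserted assets include at least $q/2-z$ selected ones. Every query is such a set at some moment.

Each asset has an independent coin that shows heads with probability $1/2+\xi$. On insertion, the asset is selected if its coin shows heads, or if leaving it out would break the invariant. Selecting it preserves the invariant, since $(q-1)/2-z+1\ge q/2-z$.

Suppose that the selection is forced. Then some $y+1$ consecutive inserted assets contain it, and the other $y\ge1$ of them have fewer than $(y+1)/2-z$ heads. There are at most $y+1$ such sets, and they do not depend on the coins. By Hoeffding's inequality, the probability of a forced selection is at most

$$\sum_{y\ge1}(y+1)\,e^{-2\xi^2y-4\xi(z-1/2)}\le\xi^{-4}\xi^5=\xi .$$

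So each asset is selected with probability at most $(1+4\xi)/2$.

Apply $\log_2g$ halving steps, each to the assets selected by the previous one. In the step followed by $e$ others, take $\xi=\delta/(16(e+1)^2)$. The product of the factors $1+4\xi$ is at most $1+\delta$. The additive loss in the final count is at most

$$\sum_{e\ge0}2^{-e}\cdot512L^2(e+1)^4=153600L^2\le C.\qquad□$$

### 5.2 The Initial Inventory

Let $R(a,j)$ be the number of initial assets of vintage at least $a$ that the optimal plan has sold by date $j$. Write $R(j)=R(-N,j)$.

**Lemma 3** *There is a chain of windows that costs no more than the holding cost of the optimal plan, and a collection $\mathcal P_1$ with between one and eight copies of each asset of $\mathcal P_0$, such that $W_1\le(1+7\delta)W_0$ and*

$$Q_1(j)-\bar R(a,j)\ge Q_0(j)-R(a,j)\qquad\text{for all } a<0 \text{ and all } j. \tag{7}$$

**Proof.** Number the sold initial assets in order of sale. *Chunk* $i\ge0$ consists of the numbers in $(2^{i-1},2^i]$. Choose $\theta$ uniformly from $\{0,\dots,L-1\}$. The *thresholds* are 0 and the numbers $2^{\theta+iL}$, $i\ge0$. For consecutive thresholds $x<x'$, the periods with $x\le R(j)<x'$ form a window, if there are any. Its carry is $2x$.

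One quota lets any $x$ assets be absent throughout the window. It accounts for the first $x$ assets sold. The other assets sold before the window ends lie in at most $L$ chunks, and are sold within the window.

Consider one of these chunks, of size $z$. Split the vintages into at most $16L+1$ intervals, each of which is a single vintage or contains at most $z/(8L)$ of these assets. Split the dates of the window in the same way, starting from the first sale in the chunk. For each pair of intervals, create a quota with the vintage interval, the first date of the date interval, and the number of assets concerned, rounded up to an admissible number.

The sales of the optimal plan give an assignment to these quotas. The window therefore costs no more than the holding cost of the optimal plan in its periods. The carry and quotas total at most $2x+(1+\delta)x'\le2x'$, so the windows form a chain.

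Fix $a$ and $j$. A chunk whose sales have not begun contributes nothing to $\bar R(a,j)$. Any other chunk overstates its contribution by at most $z/(2L)$. Half of this comes from the two intervals cut by $a$ and $j$, and half from rounding. The chunks that have begun have total size at most $2R(j)$. By integrality,

$$\bar R(a,j)\le R(a,j)+3x+\lfloor R(j)/L\rfloor. \tag{8}$$

Since $d_j\ge n$, we have $Q_0(j)\ge R(j)$. We can therefore form disjoint *layers* of new assets such that layer $y$ has an asset on hand whenever $R(j)\ge y$. To do so, go through the periods in order. Whenever such a layer holds no unsold asset, give it an asset on hand that no layer holds.

Add six copies of each layer whose number lies in a chunk $i\equiv\theta\pmod L$. Add one copy of each layer whose number is congruent to $\theta$ modulo $L$. In the window with threshold $x$, these copies supply at least $3x+\lfloor R(j)/L\rfloor$ assets, so (7) follows from (8). Their expected cost is at most $7\delta W_0$. □

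Inequality (7) and feasibility give

$$Q_1(j)\ge d_j-n+\bar R(-N,j). \tag{9}$$

In case (c), the right side of (9) is non-decreasing. In that case only, we apply Lemma 1 to $\mathcal P_1$. This makes $Q_1(j)$ non-decreasing and preserves (9). We will not need (7) in case (c).

### 5.3 Batches

We first create slack. Apply Lemma 2 to $\mathcal P_1$, ordered by vintage, with $g=L$. Add one more copy of each selected asset. The result $\mathcal P_2$ has at most $\Lambda$ assets, and

$$W_2\le(1+2\delta)W_1,\qquad Q_2(j)\le2Q_1(j),\qquad Q_2(a,j)\ge Q_1(a,j)+\big(\delta Q_1(a,j)-C\big)^+. \tag{10}$$

Next we assign a scale to each period. Let $\omega_j=2\max_{i\le j}d_i$ in case (a), and $\omega_j=\infty$ otherwise. Put $m_j=\min\{\omega_j,2Q_1(j)\}$, so that $\min\{Q_2(a,j),\omega_j\}=\min\{Q_2(a,j),m_j\}$.

Let $\nu\ge0$ be the least integer with $n<M^\nu$. In case (a), period $j$ is *late* if $\omega_j\ge M^{\nu+1}$. All other periods, including all periods in cases (b) and (c), are *early*. The early periods come first. Define

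$$\lambda_j=\begin{cases}\lfloor\log_M\max\{m_j,1\}\rfloor& \text{if } j\text{ is early},\\ \lfloor\log_M\omega_j\rfloor& \text{if } j\text{ is late}.\end{cases}$$

In case (a), $\lambda_j\le\nu$ in the early periods. In the late periods, $\lambda_j$ exceeds $\nu$ and is non-decreasing. A late period also has $Q_1(j)\ge d_j-n\ge\omega_j/(2\rho)-\omega_j/M\ge\delta\omega_j$. In every period, therefore,

$$m_j<M^{\lambda_j+1},\qquad\text{and}\qquad m_j\ge\delta M^{\lambda_j}\ \text{ if }\lambda_j\ge1. \tag{11}$$

The *level* of an asset of $\mathcal P_2$ is the least $\lambda_j$ over the periods in which it is on hand. Put $g_0=1$ and $g_\ell=M^{\ell-1}$ for $\ell\ge1$. Apply Lemma 2 with $g=g_\ell$ to the assets of each level $\ell$, ordered by vintage. When $g_\ell=1$, all are selected. Replace each selected asset by a *batch* of $g_\ell$ copies, and drop the other assets.

A batch of level $\ell$ is *entered* in the first period $e$ in which its asset is on hand and $\lambda_e\le\ell+1$. Change its vintage to the last order date not after $e$. By (A2), this does not raise its cost. In case (c), $\lambda_j$ is non-decreasing, so every batch is entered on its purchase date and (A2) is not needed.

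The result is $\mathcal P_3$, with $W_3\le(1+\delta)W_2$. Arrange its batches in a list by entry date, with later entries *above* earlier ones. Keep batches with equal entry and sale dates together. Vintages do not decrease going up the list.

In an early period $j$, call a batch *counted* if its level is at least $\lambda_j-1$ and its asset is on hand in $\mathcal P_2$. A counted batch has been entered by period $j$.

**Lemma 4** *(i) If $j$ is late, every batch bought by date $j$ has been entered by period $j$, and $Q_3(a,j)\ge Q_2(a,j)-2CM^{\lambda_j-1}$.*

*(ii) If $j$ is early, the counted batches of vintage at least $a$ have total size at least $Q_2(a,j)-(2C+2)M^{\lambda_j-1}$. If $\lambda_j=0$, their total size is at least $Q_2(a,j)$.*

*(iii) If $j$ is early, every batch entered by period $j$ that lies above a counted batch has size at least $M^{\lambda_j-3}$.*

**Proof.** Every asset on hand in period $j$ has level at most $\lambda_j$. Sampling therefore loses at most $\sum_{2\le\ell\le\lambda_j}Cg_\ell\le2CM^{\lambda_j-1}$ from $Q_2(a,j)$, and nothing if $\lambda_j=0$.

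An asset bought in a late period attains its level at purchase. An asset bought in an early period attains its level in an early period. So all postponements end within the early periods, which proves (i).

For (ii), we must also bound the assets of $\mathcal P_2$ on hand in period $j$ whose level is at most $\lambda_j-2$. Each is on hand in some period $j'$ with $\lambda_{j'}\le\lambda_j-2$. It is therefore on hand in the nearest such period before $j$, or in the nearest one after $j$.

In such a period, $m_{j'}<M^{\lambda_j-1}$. In case (a) this bound is at most $M^{\nu-1}\le n\le\omega_{j'}$. Thus in all cases $m_{j'}=2Q_1(j')\ge Q_2(j')$. There are consequently fewer than $2M^{\lambda_j-1}$ such assets, which proves (ii).

For (iii), let a batch of level $\ell'$, entered in period $e\le j$, lie above a counted batch of level $\ell$. The asset of the counted batch is on hand in period $e$. Hence $\lambda_j-1\le\ell\le\lambda_e\le\ell'+1$, and $g_{\ell'}\ge M^{\lambda_j-3}$. □

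## 6 Returning Stored Assets to Service

This section concerns the late periods, and hence only case (a). If there are none, put $\mathcal P_4=\mathcal P_3$. When demand has grown, many small batches may be operated together, as in Example 1. We change their sale dates so that they can be merged into large groups.

**Lemma 5** *Let $g$ be a power of two. Let $A$ be a sublist of batches, each of size at most $\max\{1,g/M\}$, entered before date $b$ and sold after it. One can give these batches new sale dates, none before $b$, buy some further assets, and form disjoint groups, with the following properties.*

*(i) Each group has at least $g$ assets and a common sale date. It either consists of consecutive batches of $A$, or is* fresh, *meaning that it consists of $g$ further assets bought on the last order date not after $b$.*

*(ii) The total ownership cost is at most $1+4\delta$ times that of $A$.*

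*(iii) Define the vintage of a group as the least vintage in it. For all $a$ and all $j\ge b$, the groups of vintage at least $a$ sold after $j$ have total size at least that of the corresponding batches of $A$ under the old dates, less $L(C+2)g$.*

**Proof.** Starting from the bottom, cut $A$ into *slices* of whole batches, each of size in $[(C+1)g,(C+2)g)$. The last slice may be smaller. Choose $y$ uniformly from $\{1,\dots,L\}$. Apply Lemma 2 to the individual assets of slices $y,y+1,\dots$, and call each selected asset a *slot*.

The batches of slices $1,\dots,y$ are sold at date $b$. The remaining batches are assigned to the slots, both taken from the bottom up. Each slot receives batches until it holds at least $g$ assets, and so holds at most $(1+\delta)g$.

We claim that each of these batches is assigned to a slot lying below it. Suppose that $x$ assets of the slices after $y$ lie below the batch. Together with slice $y$, they form a query of size at least $x+(C+1)g$. This query contains at least $x/g+1$ slots. The batch goes to one of the first $\lfloor x/g\rfloor+1$ slots, which proves the claim.

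Give each assigned batch the sale date of its slot. A filled slot defines a group. At most one slot is partly filled, and it defines no group. For each empty slot, buy a fresh group with the slot's sale date. This gives (i).

An asset assigned to or bought for a slot $(s,t)$ has vintage at least $s$. It may therefore be kept until $t$, and by (A2) it costs at most $w(s,t)$. Given $y$, the slots cost in expectation at most $(1+\delta)^2$ times the old cost of slices $y,y+1,\dots$. By (A1), slices $1,\dots,y$ cost no more than before. Only slice $y$ is charged twice, and its expected cost is at most $\delta$ times that of $A$. This gives (ii).

For (iii), the first $y-1$ slices lose at most $(L-1)(C+2)g$. Sampling loses at most $Cg$, and the partly filled slot loses $g$. □

*Block* $\ell$ consists of the late periods with $\lambda_j=\ell$. If it is not empty, let $b_\ell$ be its first period. The batches entered in block $\ell$ have level $\ell$. Those entered earlier have lower levels.

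The following definitions use the sale dates of $\mathcal P_3$. A batch on hand in a late period $j$ is *active* if the batches on hand above it have total size less than $\omega_j$. For each $a$, the active batches of vintage at least $a$ have total size at least $\min\{Q_3(a,j),\omega_j\}$. By Lemma 4(i) and the bounds leading to (11), some batch is on hand, and hence some batch is active.

Let $o_\ell$ be the lowest batch that is active at some time in block $\ell$. Let $A_\ell$ consist of the batches that

- were entered before $b_\ell$ and are sold after $b_\ell$,
- do not lie below $o_\ell$, and
- belong to no $A_{\ell'}$ with $\ell'<\ell$.

Take $A_\ell$ to be empty if there is no block $\ell$.

Cut $A_\ell$ into two *pieces*: the batches below $o_{\ell-1}$, and the rest. If there is no block $\ell-1$, leave it in one piece. Apply Lemma 5 to each piece, with $g=g_\ell$ and $b=b_\ell$. Enter the fresh groups in period $b_\ell$, below the batches entered in that period. We regard them as groups of $A_\ell$.

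The sets $A_\ell$ are disjoint, so the resulting collection $\mathcal P_4$ has $W_4\le(1+4\delta)W_3$. The changes made for $A_\ell$ do not affect which assets of $A_\ell$ are on hand before $b_\ell$.

In a period $j$ of block $\ell$, the following are *counted*, provided that they have been entered and are sold after $j$:

- the batches entered in block $\ell$;
- the groups of $A_\ell$;
- the groups of $A_{\ell-1}$, if $o_\ell$ was entered before $b_{\ell-1}$.

Each of these has size at least $M^{\ell-2}$. A batch is *pending* in block $\ell$ if it was entered before $b_\ell$, is sold after $b_\ell$ in $\mathcal P_3$, and lies in no $A_{\ell'}$ with $\ell'\le\ell$.

An entered batch or fresh group is *dead* if it is not counted, not part of a counted group, and not pending. A dead item has been sold, or has been left out of the groups of its set $A_{\ell'}$, or belongs to a set whose groups are no longer counted. It therefore stays dead.

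**Lemma 6** *Let $j$ be a period of block $\ell$.*

*(i) The counted items of vintage at least $a$ have total size at least $\min\{Q_2(a,j),m_j\}-7LC\,M^{\ell-1}$.*

*(ii) Every counted item lies above every pending batch.*

*(iii) An item that lies between two batches of a group of $A_\ell$, and is not in that group, is dead from period $b_\ell$ on.*

**Proof.** (i) An active batch was either entered in block $\ell$ or lies in some $A_{\ell'}$ with $\ell'\le\ell$.

Consider the members of $A_{\ell'}$ that are still on hand in $\mathcal P_3$ after block $\ell'$. They were all on hand when $o_{\ell'}$ was active, and none lies below it. Their total size is therefore at most $M^{\ell'+1}+g_{\ell'}\le2M^{\ell'+1}$. So the sets $A_{\ell'}$ with $\ell'\le\ell-2$ supply at most $4M^{\ell-1}$ active assets.

If $o_\ell$ was not entered before $b_{\ell-1}$, then all of $A_{\ell-1}$ lies below it and supplies no active assets. The at most four pieces of $A_\ell$ and $A_{\ell-1}$ lose at most $4L(C+2)M^{\ell-1}$, by Lemma 5. Adding the loss in Lemma 4(i) gives the claim, since $2C+4+4L(C+2)\le7LC$.

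(ii) A pending batch lies below $o_\ell$, since otherwise it would belong to $A_\ell$. It therefore lies below $A_\ell$ and below everything entered in block $\ell$.

Suppose that the groups of $A_{\ell-1}$ are counted. Then $o_\ell$, and with it the pending batch, was entered before $b_{\ell-1}$. That batch is not in $A_{\ell-1}$ or any earlier set, so it lies below $o_{\ell-1}$. It thus lies below all groups of $A_{\ell-1}$.

(iii) Let $z$ lie between batches $x$ and $y$ of the group, with $x$ lowest. Then $z$ was entered before $b_\ell$ and lies above $o_\ell$. It is not in $A_\ell$, because the group is consecutive in $A_\ell$. So $z$ is a batch sold by date $b_\ell$, or it belongs to some $A_{\ell'}$ with $\ell'<\ell$, possibly as a fresh group. It suffices to exclude $\ell'=\ell-1$.

In that case $x$ was entered before $b_{\ell-1}$. As $x$ is in no set before $A_\ell$, it lies below $o_{\ell-1}$. But $z$ does not lie below $o_{\ell-1}$, so neither does $y$. Then $x$ and $y$ are in different pieces, a contradiction. □

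## 7 Performance of the Dynamic Program

We now turn $\mathcal P_4$ and the chain of Lemma 3 into a run.

Each fresh group is one record. Every other record is a maximal segment of batches that agree in their entry date, their sale date in $\mathcal P_3$, their set $A_\ell$ (if any) and their slot (if any). A record carries the sale date of $\mathcal P_4$. Batches with equal entry and old sale dates are consecutive in the list, so a group consists of at most $T^2$ records. Each record has size at most $\Lambda^2$. We round its size up to an admissible number, which raises its cost by a factor of at most $1+\delta$.

Between periods, the stack holds the remaining entered records in list order. In period $j$ the run proceeds as follows.

1. It orders, if $j$ is an order date.
2. It buys the records entered in period $j$, from the bottom up, and pushes each one.
3. If $j$ is early, it pops records and discards those already sold. It stops when the register holds $K$ records or the stack is empty.
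4. If $j$ is late, it pops records and discards dead ones. On meeting a counted group that has not been merged, it merges the group's records one by one, rounding down each time. It stops when the register holds $K$ counted records, with all merges complete, or the stack is empty, or a pending record is next.
5. It advances, and pushes the register back in list order.

At date $T$ it pops and discards everything.

By Lemma 6(iii), only dead records interrupt a group, so step 4 fits in the register. By Lemma 6(ii), stopping at a pending record misses nothing counted. A group is merged only once, and it keeps at least a fraction $1-T^2(MT)^{-2}=1-M^{-2}$ of its size.

**Lemma 7** *At the advance in period $j$, for every $a\ge0$,*

$$\bar Q(a,j)\ge\min\{Q_2(a,j),m_j\}-e_j,$$

*where $e_j=0$ if $\lambda_j=0$, and $e_j=8LC\,M^{\lambda_j-1}$ otherwise.*

**Proof.** Suppose first that some counted item of vintage at least $a$ is missing from the register. Then the register holds $K$ unsold records lying above it, and all have vintage at least $a$. Each has size at least $M^{\lambda_j-3}$. This follows from Lemma 4(iii) in an early period, and from the sizes of the counted items in a late period. Their total is at least $M^{\lambda_j+1}>m_j$.

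Otherwise all such items are in the register. In an early period, Lemma 4(ii) gives the bound. In a late period, use Lemma 6(i), and note that merging loses at most a further $M^{-2}m_j<M^{\lambda_j-1}$ from the bound. □

**Proof of Theorem 1.** If $\lambda_j\ge1$, then (11) and the choice of $M$ give

$$C\le e_j\le\delta^2m_j/4 .$$

We claim that

$$\bar Q(a,j)\ge\min\{Q_1(a,j),d_j\}\qquad\text{whenever } Q_1(a,j)\ge\delta m_j. \tag{12}$$

If $\lambda_j=0$, this follows at once from Lemma 7, since $\omega_j\ge d_j$. Let $\lambda_j\ge1$. If $Q_2(a,j)\ge\omega_j$, then $m_j=\omega_j$ and $\bar Q(a,j)\ge m_j/2\ge d_j$. Otherwise $Q_2(a,j)\le m_j$, and (10) gives

$$\bar Q(a,j)\ge Q_1(a,j)+\delta^2m_j-C-e_j\ge Q_1(a,j).$$

This proves (12).

Since $Q_1(j)\ge m_j/2$, inequality (12) always applies to $a=0$. With (9) it gives $\bar G(-N,j)\ge d_j$. So every advance is allowed.

In cases (b) and (c), the sum in (6) vanishes, and the run pays exactly the premiums of the optimal plan. In case (a), let $G^*$ denote the counts of the optimal plan. There are three possibilities.

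- If $a<0$, then (7) and (12) give $\bar G(a,j)\ge\min\{G^*(a,j),d_j\}$.
- If $a\ge0$ and $Q_1(a,j)\ge\delta m_j$, the same inequality follows from (12), because $Q_1\ge Q_0$.
- If $a\ge0$ and $Q_1(a,j)<\delta m_j$, then $G^*(a,j)<\delta\omega_j\le2\rho\delta d_j$.

Each possibility gives

$$\big(d_j-\bar G(a,j)\big)^+\le\frac{\big(d_j-G^*(a,j)\big)^+}{1-2\rho\delta}.$$

By (6) and (A3), the advances cost at most $1+\varepsilon$ times the premiums of the optimal plan.

The run pays the same fixed charges as the optimal plan. By Lemma 3, its windows cost at most the optimal plan's holding cost. Its buy moves cost at most

$$(1+7\delta)(1+2\delta)(1+\delta)(1+4\delta)(1+\delta)\,W_0\le e^{15\delta}W_0\le(1+\varepsilon)W_0 .$$

All four cost components are non-negative, so the run costs at most $1+\varepsilon$ times the optimum. Theorem 3 finds a feasible plan that costs no more, in the stated time. □

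## 8 Conclusions and Directions for Future Research

Under conditions (A1)–(A3), with non-decreasing demand and an initial inventory no larger than demand, PRES with storage can be approximated to any fixed accuracy in polynomial time. This holds for any horizon, asset life and fleet size. The constant demand formulation needs only (A1). Theorem 2 shows that, unless P = NP, the scheme cannot be made fully polynomial and neither (A2) nor (A3) can be removed from the general model.

The result concerns complexity. The exponent of the running time is far too large for computation, and the scheme does not replace branch-and-cut in practice. It would be useful to know whether the sampling and regrouping arguments lead to small formulations with provably strong relaxations.

Several cases remain open. When the premium depends on age, our proof does not cover demand that falls by an unbounded factor, or the rule in [11] that sales may not exceed purchases. It also does not cover budgets, an initial inventory that exceeds demand, or challengers with different premiums. The last of these appears to need one stack for each challenger, and hence a different method.

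## References

[1] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. *Journal of Computational Geometry*, 7(1):221–236, 2016.

[2] P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing*, 43(2):767–799, 2014.

[3] İ.E. Büyüktahtakın and J.C. Hartman. A mixed-integer programming approach to the parallel replacement problem under technological change. *International Journal of Production Research*, 54(3):680–695, 2016.

[4] İ.E. Büyüktahtakın, J.C. Smith, J.C. Hartman, and S. Luo. Parallel asset replacement problem under economies of scale with multiple challengers. *The Engineering Economist*, 59(4):237–258, 2014.

[5] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *Integer Programming and Combinatorial Optimization*, 2010. arXiv:1003.1507.

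[6] S. Chand, T. McClurg, and J. Ward. A model for parallel machine replacement with capacity expansion. *European Journal of Operational Research*, 121:519–531, 2000.

[7] Z. Chen. Solution algorithms for the parallel replacement problem under economy of scale. *Naval Research Logistics*, 45:279–295, 1998.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, pages 624–633, 2014.

[9] W. Fernandez de la Vega and G.S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[10] J.C. Hartman. The parallel replacement problem with demand and capital budgeting constraints. *Naval Research Logistics*, 47:40–56, 2000.

[11] J.C. Hartman and S. Luo. Solving the parallel replacement problem under economies of scale and non-decreasing demand with branch-and-cut. Report 04T-024, Lehigh University.

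[12] D.S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[13] P.C. Jones, J.L. Zydiak, and W.J. Hopp. Parallel machine replacement. *Naval Research Logistics*, 38:351–365, 1991.

[14] D.E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[15] T. McClurg and S. Chand. A parallel machine replacement model. *Naval Research Logistics*, 49(3):275–287, 2002.

[16] S. Rajagopalan. Capacity expansion and equipment replacement: A unified approach. *Operations Research*, 46(6):846–857, 1998.

[17] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pages 641–648, 2010.
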